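# When Does Adam Generalize with Weight Decay? A Sharp Threshold, and a Separation from Gradient Descent for Sparse and Dense Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Cao, Li and Gu proved that, on a feature–noise data model, a two-layer convolutional network trained by full-batch Adam with weight decay has test error at least $1/2-o(1)$, whereas gradient descent (GD) generalizes. Their theorem and its extensions fix a noise sparsity at which different examples have disjoint noise supports. We strengthen the result in three ways. First, we determine up to logarithmic factors when Adam fails in the disjoint regime. For the activation $[z]_+^q$, $s$-sparse noise of $\ell_2$ norm $\nu_2$, and weak feature noise, its test error drops from $1-o(1)$ to $o(1)$ at sample size $\nu_2^q s^{(q-2)/2}$, while about $\nu_2^q$ samples suffice for GD. Second, we prove the separation for overlapping supports, up to fully dense Gaussian noise. Third, in the original setting we show that Adam's test error is $1-\exp(-n/\mathrm{polylog}(n))$ and that its training objective exceeds the minimum by a factor of nearly $n$.

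## 1 Introduction

Adam (Kingma and Ba, 2015) often reduces the training loss faster than gradient descent and yet returns a worse image classifier (Wilson et al., 2017). Zou et al. (2023) proved that weight decay need not close this gap. In their model each input has a feature patch and a sparse noise patch. Starting from the same initialization, GD learns the feature, while Adam memorizes the noise and does no better than guessing.

Their theorem concerns the sparsity $s=\Theta(\sqrt d/n^2)$, where $d$ is the dimension and $n$ is the sample size. The extensions by Tang et al. (2025) and Li et al. (2025) make the same choice. It ensures that each noise coordinate belongs to at most one example, so the sign of each partial derivative can be read from that example. These results do not say whether the gap survives when examples share coordinates, or how much data would remove it. This leads to the question we study:

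> *For which noise distributions and sample sizes does Adam with weight decay fail to generalize, and how badly does it fail?*

Our contributions are the following.

- **A sharp threshold.** For disjoint supports, we identify one quantity $\Psi$ that decides the outcome. Adam has test error $O(n^{-3})$ if $\Psi\le1/\mathrm{polylog}(n)$ and $1-O(n^{-3})$ if $\Psi\ge\mathrm{polylog}(n)$. The threshold does not depend on the weight decay parameter.
- **Dense noise.** The separation between Adam and GD holds for every sparsity from a fixed power of $n$ up to $d-1$. In terms of test loss, Adam fails even without the label-dependent "feature noise" on which the earlier proof relies.
- **Almost every test point is misclassified.** In the setting of Zou et al. (2023), we raise the lower bound $1/2-o(1)$ to $1-\exp(-n/\mathrm{polylog}(n))$. We also show that Adam's output is far from minimizing the regularized objective.

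**Notation.** We write $[x]_+=\max\{x,0\}$ and denote the $k$-th entry of $\mathbf x$ by $\mathbf x[k]$. Matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Let $\iota=m\log n$, where $m$ is the polylogarithmic network width. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\iota$ whose exponents depend only on $q$. We write $x\ll y$ for $x\le\iota^{-C_0}y$, where $C_0=C_0(q)$ is a sufficiently large constant. All statements are for sufficiently large $n$.

## 2 Related Work

**Generalization of Adam in neural networks.** The closest work is Zou et al. (2023). We use their model, their division of training into two stages, and their comparison of Adam with sign descent, which builds on Balles and Hennig (2018) and Bernstein et al. (2018). They also discovered that feature noise reverses the learned feature, estimated the reversed weight, and observed test error $0.884$ in a simulation. Tang et al. (2025) extended the bound $1/2-o(1)$ to large-batch Adam and AdamW, and showed that small batches restore generalization. Li et al. (2025) proved a constant lower bound on the test loss of sign descent for a two-layer transformer. None of these works gives a condition under which full-batch Adam succeeds, or a theorem for overlapping supports.

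**Thresholds for gradient descent.** For dense Gaussian noise and no weight decay, Cao et al. (2022) located the transition in the test loss of GD at $n\approx\nu_2^q$. Kou et al. (2023) treated ReLU networks. Our GD proof adapts the signal–noise decomposition of Cao et al. and the growth comparison of Allen-Zhu and Li (2023). The new ideas of this paper are in the analysis of Adam.

**Implicit bias of Adam.** Zhang et al. (2024) showed that Adam maximizes the $\ell_\infty$ margin in linear classification, and Xie and Li (2024) related AdamW to $\ell_\infty$-constrained optimization. In our setting both algorithms minimize the same regularized objective, so the issue is which stationary point each one selects.

## 3 Problem Setup and Preliminaries

**Data model.** We take the distribution of Zou et al. (2023) and leave its parameters free.

**Definition 3.1.** Let $\mathbf v=\mathbf e_1\in\mathbb R^d$. A sample $(\mathbf x,y)\sim\mathcal D$ is drawn as follows.

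1. Draw $y$ uniformly from $\{\pm1\}$.
2. Independently, draw a uniform $s$-element set $\mathcal B\subseteq\{2,\dots,d\}$. Let $\boldsymbol\zeta$ have independent $N(0,\sigma_p^2)$ entries on $\mathcal B$ and zeros elsewhere.
3. The two patches of $\mathbf x$ are $y\mathbf v$ and $\boldsymbol\xi=\boldsymbol\zeta-\alpha y\mathbf v$, where $\alpha\ge0$ is the strength of the feature noise.

The training set consists of $n$ independent samples, indexed by $i$. The typical $\ell_1$ and $\ell_2$ norms of the noise are of order
$$\nu_1=s\sigma_p,\qquad \nu_2=\sqrt s\,\sigma_p .$$
We call the noise *sparse* if $s\le d/(n\log n)$ and *dense* otherwise, and set $\kappa=1$ and $\kappa=n$ respectively. The *disjoint regime* is the part of the sparse regime where $s=O(\sqrt d/n^2)$.

**Two-layer CNN model.** Fix $q\ge3$ and let $\sigma(z)=[z]_+^q$. For $j\in\{\pm1\}$,
$$F_j(\mathbf W,\mathbf x)=\sum_{r=1}^m\big[\sigma(\langle\mathbf w_{j,r},y\mathbf v\rangle)+\sigma(\langle\mathbf w_{j,r},\boldsymbol\xi\rangle)\big].$$
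The initial weights are independent $N(0,\sigma_0^2)$ variables. The margin is $f=F_y-F_{-y}$. The test error is $\mathrm{err}(\mathbf W)=\mathbb P_{\mathcal D}(f\le0)$, and the test loss is $\mathbb E_{\mathcal D}\log(1+e^{-f})$.

**Training objective.** With $f_i$ the margin of example $i$,
$$L(\mathbf W)=\frac1n\sum_{i=1}^n\log(1+e^{-f_i})+\frac\lambda2\|\mathbf W\|_F^2 .$$

**Training algorithms.** GD is the iteration $\mathbf W^{(t+1)}=\mathbf W^{(t)}-\eta\nabla L(\mathbf W^{(t)})$. For Adam, fix $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$, start from $\mathbf M^{(0)}=\mathbf V^{(0)}=\mathbf 0$, and update entrywise:
$$\mathbf M^{(t+1)}=\beta_1\mathbf M^{(t)}+(1-\beta_1)\nabla L(\mathbf W^{(t)}),\qquad \mathbf V^{(t+1)}=\beta_2\mathbf V^{(t)}+(1-\beta_2)\nabla L(\mathbf W^{(t)})^2,$$
$$\mathbf W^{(t+1)}=\mathbf W^{(t)}-\eta\mathbf P^{(t)},\qquad \mathbf P^{(t)}=\frac{\mathbf M^{(t+1)}/(1-\beta_1^{t+1})}{\sqrt{\mathbf V^{(t+1)}/(1-\beta_2^{t+1})}+\epsilon_A}.$$
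Here $\epsilon_A\ge0$ and $0/0=0$. Our results also hold for the variant $\mathbf P^{(t)}=\mathbf M^{(t)}/(\sqrt{\mathbf V^{(t)}}+\epsilon_A)$ used in the earlier papers (see Appendix A.1).

## 4 Main Results

Fix any constant $D$. We assume throughout that $d,\sigma_p,1/\sigma_p,1/\sigma_0,1/\lambda\le n^D$, that $\alpha=0$ or $\alpha\ge n^{-D}$, and that $100\log n\le m\le\log^Dn$. Put $R=\sigma_0+1/\nu_1$.

**Condition 4.1.**

1. (Data) $d\gg n^2$, $s\gg1$, $\nu_1\gg1$, and $\alpha\ll\min\{1,\nu_2/n,\nu_2^2/n\}$.
2. (Initialization) $\sigma_0\ll\min\{1,1/\nu_2\}$. For dense noise, also $\sigma_0\nu_1\gg n^{C_0}$.
3. (Weight decay) $\kappa^{C_0}\lambda\ll\min\{\sigma_0^{q-2}\nu_2^{q-1}\sigma_p/n,\ 1/(n^2sR^2)\}$.
4. (Tolerance, horizon and step size) $\varepsilon=n^{-C_1}$, $T=\lceil n^{C_2}/\eta\rceil$, and $\eta,\epsilon_A\le n^{-C_3}$. Here $C_1$ is large in terms of $q$ and $D$, $C_2\ge3C_1$ is arbitrary, and $C_3$ is large in terms of the preceding constants.

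An iterate is *late* if $T/n^2\le t\le T$. It is *converged* if it is late and $\|\nabla L(\mathbf W^{(t)})\|_1\le\varepsilon$.

**Theorem 4.2 (Separation for sparse and dense noise).** Under Condition 4.1, the following hold with probability at least $1-n^{-1}$.

1. Every late iterate of **Adam** has zero training error, and all but $T/n$ iterates are converged. If
$$\kappa^{C_0}\,nR^{q-1}\ll\sigma_p,\tag{4.1}$$
then every converged iterate $\mathbf W$ has these properties:
   - The test loss is at least $\log2-o(1)$.
   - If $\alpha>0$, then $\mathrm{err}(\mathbf W)\ge1-m\exp(-\tilde\Omega(sb^2/n))$, where $b=\min\{\alpha n/\nu_2^2,\ \alpha^{1/(q-1)}\}$.
   - $L(\mathbf W)\ge\tilde\Omega(n/\nu_2^2)\cdot\inf L$.

2. If $n\gg\nu_2^q$, then all but $T/n$ iterates of **gradient descent** are converged. Every late iterate has zero training error and test error at most $m\exp\big(-\tilde\Omega((\sigma_0\nu_2+\alpha)^{-2})\big)$.

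For the noise scaling of the earlier papers, this gives the following.

**Corollary 4.3.** Let $\nu_2$ and $\alpha/\sigma_p$ lie between $1/\mathrm{polylog}(n)$ and $\mathrm{polylog}(n)$. Let $s\ge n^C$ for a large constant $C=C(q)$, and assume Condition 4.1(4). Suppose that either

- (a) $s=\Theta(\sqrt d/n^2)$, $\sigma_0=\Theta(d^{-1/4})$ and $\lambda\le d^{-(q-1)/4}/\mathrm{polylog}(n)$, for a large enough polylogarithm; or
- (b) $s\le d-1$ is arbitrary, $\sigma_0=d^{-1/3}$ and $\lambda\le\sigma_0^{q-2}\sigma_p/n^{C_0+2}$.

Then with probability at least $1-n^{-1}$, all converged iterates have zero training error and
$$\mathrm{err}(\mathbf W_{\rm Adam})\ge1-e^{-n/\mathrm{polylog}(n)},\qquad \mathrm{err}(\mathbf W_{\rm GD})\le e^{-n}.$$

Case (a) contains the setting of Theorem 4.1 of Zou et al. (2023). Our requirement $\lambda\ge1/\mathrm{poly}(n)$ is implicit there, since their proof uses $\eta=1/\mathrm{poly}(n)$ and $\eta=o(\lambda)$. In this setting, Theorem 4.2 also shows that Adam's objective value is $n/\mathrm{polylog}(n)$ times the minimum or more. Its solution is therefore global only in the sense of having zero training error. Case (b) includes fully dense Gaussian noise.

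The next theorem locates the boundary between failure and success. Define
$$\Psi=\nu_1^{q-1}\Big(\frac{\sigma_p}{n}+\alpha\Big).$$

**Theorem 4.4 (Sharp threshold for Adam).** Assume Condition 4.1, the disjoint regime, and $\sigma_0\nu_1\ll1$. With probability at least $1-n^{-1}$:

1. If $\Psi\ll1$, every late iterate of Adam has test error $O(n^{-3})$.
2. If $\Psi\gg1$, every converged iterate of Adam has test loss at least $\log2-o(1)$. If moreover $\alpha>0$, its test error is $1-O(n^{-3})$.

When $0<\alpha\le\sigma_p/n$, the transition occurs at $n\approx\nu_1^{q-2}\nu_2^2=\nu_2^q\,s^{(q-2)/2}$. Compared with the sample size that suffices for GD, Adam pays a factor $s^{(q-2)/2}$. No admissible choice of $\lambda$ changes this.

## 5 Proof Outline of the Main Results

Write $\mathbf w_{j,r}=ja_{j,r}\mathbf v+\mathbf u_{j,r}$ with $\mathbf u_{j,r}\perp\mathbf v$, so that $a_{j,r}$ measures feature learning. Define
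$$z_{j,r,i}=\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle=\langle\mathbf u_{j,r},\boldsymbol\zeta_i\rangle-\alpha jy_ia_{j,r},\qquad \ell_i=\frac1{1+e^{f_i}},\qquad c_{j,r,i}=\frac{\ell_i\,\sigma'(z_{j,r,i})}n .$$
Let $\mathbf c_{j,r}=(c_{j,r,i})_{i\le n}$, $\bar\ell_j=\frac1n\sum_{i:y_i=j}\ell_i$ and $\bar\ell=\bar\ell_1+\bar\ell_{-1}$. Then
$$\partial_{a_{j,r}}L=\lambda a_{j,r}+\alpha\|\mathbf c_{j,r}\|_1-\bar\ell_j\sigma'(a_{j,r})-\bar\ell_{-j}\sigma'(-a_{j,r}),\tag{5.1}$$
$$\nabla_{\mathbf u_{j,r}}L=\lambda\mathbf u_{j,r}-\sum_ijy_i\,c_{j,r,i}\,\boldsymbol\zeta_i.\tag{5.2}$$
Let $\widetilde{\mathbf W}$ be the restriction of $\mathbf W$ to the coordinates $\{1\}\cup\bigcup_i\mathcal B_i$. Let $\tilde L$ be the objective with penalty $\frac\lambda2\|\widetilde{\mathbf W}\|_F^2$ in place of the full penalty. On these coordinates, $L$ and $\tilde L$ have the same partial derivatives.

The lemmas below assume Condition 4.1 and hold on one event of probability $1-O(n^{-2})$. They are proved in the appendix.

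### 5.1 Proof sketch for Adam

Each weight moves by at most $K\eta$ per step, where $K=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$. Set
$$\chi=\kappa\iota,\quad H=\chi^{q+6},\quad T_1=\Big\lfloor\frac H{\eta\nu_1}\Big\rfloor,\quad U=\iota\sigma_0+\frac{KH}{\nu_1},\quad \mathcal E=\lambda nsU^2 .$$

**Stage I: Memorizing the noise.** When supports overlap, other examples can determine the gradient signs on $\mathcal B_i$. They could then deactivate every neuron of example $i$ before it is fitted. We rule this out with a concentration bound that is uniform over all linear combinations of the noise vectors.

Call a triple $(j,r,i)$ *driven* at time $t$ if
$$c_{j,r,i}^{(t)}\ge c_*^{(t)}:=32K\lambda(\iota\sigma_0+K\eta t)/\sigma_p .$$
Its *progress* is $\Delta^{(t)}_{j,r,i}=jy_i(z^{(t+1)}_{j,r,i}-z^{(t)}_{j,r,i})$.

**Lemma 5.1 (Progress of driven triples).** For sparse noise, a driven triple has $\Delta\ge\eta\nu_1/4$. For dense noise, a driven triple has $\Delta\ge-\gamma\eta\nu_1$, where $\gamma=3n^4/\sqrt s$. If in addition $c_{j,r,i}=\max_lc_{j,r,l}$, it has $\Delta\ge\eta\nu_1/(4\sqrt n)$.

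An example may thus have to wait for others, but it loses almost nothing while waiting. A counting argument bounds the total wait.

**Lemma 5.2 (Fast memorization).** For all $T_1\le t\le T$, we have $\tilde L(\mathbf W^{(t)})\le\iota^{q+3}\mathcal E$ and $\min_if_i^{(t)}\ge2$.

**Stage II: Competing with weight decay.** The threshold has a simple informal explanation. For sparse noise and small initialization, Stage I leaves $|a_{j,r}|\lesssim1/\nu_1$, and weight decay then holds $\bar\ell$ near $\lambda n/\nu_2^2$. By (5.1), a positive $a_{j,r}$ keeps growing only if $\bar\ell a_{j,r}^{q-2}\gtrsim\lambda$. The parameter $\lambda$ cancels, leaving $n\gtrsim\nu_1^{q-2}\nu_2^2$.

To prove failure, we do not follow the noise weights through this stage. Every step that increases the feature weight must lower $\tilde L$ by a definite amount, and Lemma 5.2 leaves too little to spend.

**Lemma 5.3 (Energy barrier).** Under (4.1), $a_{j,r}^{(t)}\le3U$ for all $j,r$ and $t\le T$. At converged iterates, $a_{j,r}\le2\varepsilon/\lambda$.

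The second term of $\Psi$ comes from the flipping mechanism of Zou et al. (2023), which we need in the following form.

**Lemma 5.4 (Flipping).** In the setting of Theorem 4.4, if $2\alpha\nu_1^{q-1}\gg1$, then $a_{j,r}^{(t)}\le2\varepsilon/\lambda$ for all $j,r$ and $T_1\le t\le T$.

In both cases, the stationarity equations then determine the test performance.

**Lemma 5.5 (Stationary points without the feature).** Suppose that $\|\nabla L(\mathbf W)\|_1\le\varepsilon$, that all $f_i\ge2$, and that all $a_{j,r}\le2\varepsilon/\lambda$. Then $\mathbf W$ has the three properties in Theorem 4.2(1). In the disjoint regime with $\alpha>0$, also $\mathrm{err}(\mathbf W)=1-O(n^{-3})$.

For the converse, we show that memorization alone cannot push the loss much below $\lambda n/\nu_2^2$. The remaining loss keeps the feature growing.

**Lemma 5.6 (Learning the feature).** In the setting of Theorem 4.4, let $\Psi\ll1$. Then for all $t\le T$ and all $j,r$,
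$$-\iota^{-2}\le a_{j,r}^{(t)}\le\iota,\qquad \max_{r'}a_{j,r'}^{(t)}\ge\min\{\sigma_0+\eta t/2,\ 1/m\},$$
and $|\mathbf u_{j,r}^{(t)}[k]|\le2\iota\sigma_0$ for $k\notin\bigcup_i\mathcal B_i$.

### 5.2 Proof sketch for gradient descent

Under GD, weight decay shrinks the feature and noise coefficients by the same factor. After dividing out this factor, we compare their growth over the whole trajectory.

**Lemma 5.7.** Let $n\gg\nu_2^q$. Every GD iterate satisfies
$$-\iota^{-2}\le a_{j,r}\le\iota,\qquad |z_{j,r,i}|\le\iota^{-2},\qquad \nu_2\|\mathbf u_{j,r}\|_\infty\le2\iota(\sigma_0\nu_2+\alpha).$$
After $O(\sigma_0^{2-q}/\eta)$ steps, every iterate also has $\max_ra_{j,r}\ge1/m$ for both $j$.

## 6 Conclusion and Future Work

We located the threshold at which full-batch Adam with weight decay starts to generalize, and showed that below it Adam misclassifies almost every test point. We also showed that the gap with GD does not depend on disjoint noise supports.

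The threshold is proved sharp only in the disjoint regime. For dense noise, our sufficient condition for failure loses powers of $n$, and the exact boundary remains open. As in the earlier work, the step size and the stability constant are polynomially small. Larger values would require a different analysis.

## Appendix A: Proofs of the Main Results

### A.1 Preliminaries

Since $\iota\ge100\log^2n$, it exceeds every constant multiple of $\log n$. All exponents of $\iota$ and $\chi$ below, apart from $C_0$ itself, depend only on $q$, and $C_0$ is chosen large compared with them. Put $z_0=\sigma_0\nu_2$. Condition 4.1 gives
$$s\ge\chi^{C_0},\qquad R,\,z_0,\,\alpha\le2\iota^{-C_0},\qquad \frac1{\nu_1}\le U\le\iota^{q+7}R,\qquad n\mathcal E\le\chi^{2q+14-C_0}.\tag{A.1}$$
For dense noise we used $\sqrt s=\sigma_0\nu_1/z_0$ and $\sigma_0\nu_1\ge\chi^{C_0}$. In that case these also give
$$KH/\nu_1\le\sigma_0,\qquad \gamma\le\chi^{5-C_0}z_0.\tag{A.2}$$

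**Lemma A.1 (Data and initialization).** With probability $1-O(n^{-2})$, the following hold for all indices.

- (a) Each class has at least $n/3$ examples. Also $\|\boldsymbol\zeta_i\|_2^2\in[0.9,1.1]\nu_2^2$, $\|\boldsymbol\zeta_i\|_1\ge0.7\nu_1$ and $\|\boldsymbol\xi_i\|_1\le\nu_1$.
- (b) $\sum_{l\ne i}|\langle\boldsymbol\zeta_i,\boldsymbol\zeta_l\rangle|\le\nu_2^2/(10m)$ and $\sum_i|\boldsymbol\zeta_i[k]|\le\chi^2\sigma_p$.
- (c) For sparse noise, only $o(s)$ elements of $\mathcal B_i$ lie in another support. In the disjoint regime, none do.
- (d) $\|\mathbf W^{(0)}\|_\infty\le\iota\sigma_0$, and $|\langle\mathbf u^{(0)}_{j,r},\boldsymbol\zeta_i\rangle|$ and $|z^{(0)}_{j,r,i}|$ are at most $\iota z_0$.
- (e) $\max_ra^{(0)}_{j,r}\ge\sigma_0$ and $\max_rz^{(0)}_{y_i,r,i}\ge z_0$. In the disjoint regime, each $(j,r)$ has at least $n/100$ examples with $y_i=j$ and $z^{(0)}_{j,r,i}\ge z_0$.

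*Proof.* Parts (a) and (d), and the bound $\|\boldsymbol\zeta_i\|_\infty\le\sqrt\iota\sigma_p$, follow from binomial, Gaussian and chi-square tail bounds, using $\sqrt{2/\pi}\in(0.79,0.8)$.

Given $\mathcal B_i$, the count $Q_i=\sum_{l\ne i}|\mathcal B_i\cap\mathcal B_l|$ is a sum of independent hypergeometric variables. Chernoff's bound gives $Q_i\le4ns^2/d+\iota$, which is $o(s)$ for sparse noise. The probability that any two supports meet is at most $n^2s^2/(d-1)$. This proves (c).

Conditioning on the supports and on $\boldsymbol\zeta_i$, a Gaussian tail bound gives $|\langle\boldsymbol\zeta_i,\boldsymbol\zeta_l\rangle|\le\iota\sigma_p^2|\mathcal B_i\cap\mathcal B_l|^{1/2}$. The sum over $l\ne i$ is at most
$$\iota\sigma_p^2\min\{Q_i,\sqrt{nQ_i}\}\le\iota\sigma_p^2\big(2\iota+3ns/\sqrt d\big)\le\nu_2^2/(10m).$$
Each coordinate lies in at most $\chi$ supports. This is trivial for dense noise and follows from Chernoff's bound for sparse noise. This proves (b).

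A standard Gaussian exceeds $1.5$ with probability above $0.066$. Part (e) follows from independence over $r$, from $m\ge100\log n$, and from $\alpha|a^{(0)}_{j,r}|\le z_0/10$. For its last claim, use Chernoff's bound, since disjoint supports make the variables $\langle\mathbf u_{j,r}^{(0)},\boldsymbol\zeta_i\rangle$ independent over $i$. ∎

By (a) and (b), every absolute row sum of the Gram matrix of the $\boldsymbol\zeta_i$ is at most $1.2\nu_2^2$. Hence so is its operator norm.

The next lemma is a version of the comparison with sign descent in Zou et al. (2023).

**Lemma A.2 (Adam and sign descent).** There is $\delta=n^{C}\sqrt{\eta+\epsilon_A}$, with $C$ independent of $C_3$, for which the following hold for $t\le T$. Let $g$ be an entry of $\nabla L(\mathbf W^{(t)})$ and $P$ the corresponding entry of $\mathbf P^{(t)}$. Then $|P|\le K$, and $|P-\mathrm{sgn}(g)|\le\delta$ whenever $|g|\ge\delta$. Moreover,
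$$L(\mathbf W^{(t+1)})\le L(\mathbf W^{(t)})-\eta\|\nabla L(\mathbf W^{(t)})\|_1+\eta\delta,\tag{A.3}$$
and the same inequality holds for $\tilde L$.

*Proof.* Let $g_\tau$ be the value of this entry $\tau$ steps earlier. By Cauchy–Schwarz,
$$\Big(\sum_\tau\beta_1^\tau g_\tau\Big)^2\le(1-\beta_1^2/\beta_2)^{-1}\sum_\tau\beta_2^\tau g_\tau^2,$$
which gives $|P|\le K$. The iterates therefore stay in a cube of side $O(n^{C_2})$. On this cube $\nabla L$ is bounded and Lipschitz, with constants $\mathrm{poly}(n)$ independent of $C_3$. Thus $|g_\tau-g|\le\tau\eta\,\mathrm{poly}(n)$.

The corrected moments $\hat M$ and $\hat V$ are averages of $g_\tau$ and $g_\tau^2$, with weights at most $\beta_1^\tau$ and $\beta_2^\tau$. By the triangle inequality, $|\hat M-g|$ and $|\hat V^{1/2}-|g||$ are at most $\eta\,\mathrm{poly}(n)$. Hence
$$\big||g|P-g\big|=\big|P(|g|-\hat V^{1/2}-\epsilon_A)+\hat M-g\big|\le(\eta+\epsilon_A)\,\mathrm{poly}(n).$$
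Dividing by $|g|$ gives the sign claim. The same bound gives $gP\ge|g|-(\eta+\epsilon_A)\mathrm{poly}(n)$, and Taylor's theorem yields (A.3) for both objectives. ∎

We call a quantity *negligible* if it is at most $\delta\,\mathrm{poly}(n)$ with exponent independent of $C_3$. By the choice of $C_3$, it is smaller than every inverse polynomial with which we compare it.

For the variant of Adam without bias correction, $|P|\le K$ always holds. The rest of Lemma A.2 holds from step $\lceil\eta^{-1/2}\rceil$ on, because the missing correction factors are then $1-O(\eta)$ and the one-step delay changes $g$ by $\eta\,\mathrm{poly}(n)$. Until that step the weights move negligibly. Lemma A.1(d,e) was proved with a constant factor to spare, so we may restart the clock there.

Lemma A.2 has two consequences that we use repeatedly. First,
$$\|\mathbf W^{(t)}\|_\infty\le\iota\sigma_0+K\eta t,\qquad |\Delta^{(t)}_{j,r,i}|\le K\eta\nu_1,\qquad |z^{(t)}_{j,r,i}|\le\iota z_0+K\eta t\nu_1.\tag{A.4}$$
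Second, we have a **barrier principle**. Let $x$ be a weight or its negative. Suppose that, during some time interval, $\partial_xL\ge\delta$ whenever $x\in[\theta,\theta+K\eta]$. If $x$ starts at or below $\theta+K\eta$, then no step taken in that interval brings it above $\theta+K\eta$.

**Lemma A.3 (Uniform sign correlation).** Let $E=\sigma_p/(16K)$. With probability $1-O(n^{-2})$, the following holds for every $i$ and every $\boldsymbol\theta\in\mathbb R^n$ with $\theta_i=1$. Put $\mathbf h=\sum_l\theta_l\boldsymbol\zeta_l$. Let $\mathbf p\in[-K,K]^d$ satisfy $|\mathbf p[k]-\mathrm{sgn}\,\mathbf h[k]|\le\delta$ whenever $|\mathbf h[k]|\ge E$. Then
$$\langle\mathbf p,\boldsymbol\zeta_i\rangle\ge\frac{\nu_1}2\quad\text{(sparse noise)},\qquad \langle\mathbf p,\boldsymbol\zeta_i\rangle\ge\frac{\nu_1}{2\|\boldsymbol\theta\|_2}-2n^4\nu_2\quad\text{(dense noise)}.$$

*Proof.* For sparse noise, $\mathbf h[k]=\boldsymbol\zeta_i[k]$ on the unshared coordinates of $\mathcal B_i$. By Cauchy–Schwarz and Lemma A.1(c), the shared coordinates carry $\ell_1$ mass $o(\nu_1)$. The coordinates with $|\boldsymbol\zeta_i[k]|<E$ carry mass at most $sE$. Hence
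$$\langle\mathbf p,\boldsymbol\zeta_i\rangle\ge(1-\delta)\|\boldsymbol\zeta_i\|_1-2K(sE+o(\nu_1))\ge\nu_1/2 .$$

For dense noise, condition only on the supports. We have $\langle\mathbf p,\boldsymbol\zeta_i\rangle\ge\sum_{k\in\mathcal B_i}\phi_k(\boldsymbol\theta)-\delta\|\boldsymbol\zeta_i\|_1$, where
$$\phi_k(\boldsymbol\theta)=\boldsymbol\zeta_i[k]\,\mathrm{sgn}\,\mathbf h[k]-2K|\boldsymbol\zeta_i[k]|\,\mathbf 1\{|\mathbf h[k]|<E\}.$$
Let $V_k^2=\sum_{l:k\in\mathcal B_l}\theta_l^2\in[1,\|\boldsymbol\theta\|_2^2]$. Then $\mathbf h[k]\sim N(0,\sigma_p^2V_k^2)$. Given $\mathbf h[k]$, the variable $\boldsymbol\zeta_i[k]$ has mean $\mathbf h[k]/V_k^2$ and variance at most $\sigma_p^2$. Also $\mathbb P(|\mathbf h[k]|<E)\le E/(\sigma_pV_k)$. Therefore
$$\mathbb E\phi_k\ge\sqrt{\frac2\pi}\frac{\sigma_p}{V_k}-2K\frac{E}{\sigma_pV_k}(\sigma_p+E)\ge\frac{\sigma_p}{2\|\boldsymbol\theta\|_2}.$$

The processes $\phi_k$ are independent over $k$. For fixed data, the vector $(\phi_k(\boldsymbol\theta))_k$ is determined by the signs of $3s$ affine functions of $\boldsymbol\theta$. It therefore takes at most $(7s)^n$ values, each of norm at most $3K\|\boldsymbol\zeta_i\|_2$.

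For a finite set $S$ and independent uniform signs $e_k$, the standard maximal inequality states that $\mathbb E\max_{\mathbf x\in S}|\sum_ke_kx_k|\le\max_{\mathbf x\in S}\|\mathbf x\|_2\sqrt{2\log(2|S|)}$. Combined with symmetrization, it gives
$$\mathbb E\sup_{\boldsymbol\theta}\Big|\sum_k(\phi_k-\mathbb E\phi_k)\Big|=O\big(\nu_2\sqrt{n\log s}\big).$$
By Markov's inequality, the supremum exceeds $n^4\nu_2$ with probability $O(n^{-3})$. A union bound over $i$ finishes the proof. ∎

From now on we work on the events of Lemmas A.1 and A.3.

### A.2 Proof for Adam

**Proof of Lemma 5.1.** Take $\theta_l=y_iy_lc_{j,r,l}/c_{j,r,i}$ and $\mathbf p=-jy_i\mathbf P_{j,r}^{(t)}$. By (5.2),
$$-jy_i\nabla_{\mathbf u_{j,r}}L=c_{j,r,i}\mathbf h-jy_i\lambda\mathbf u_{j,r}.$$
If $|\mathbf h[k]|\ge E$, the first term has $k$-th entry of size at least $2\lambda(\iota\sigma_0+K\eta t)$. By (A.4), the $k$-th entry of the right side then has the sign of $\mathbf h[k]$ and size at least $\delta$. So Lemma A.3 applies.

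Finally, $\Delta\ge\eta\langle\mathbf p,\boldsymbol\zeta_i\rangle-K\alpha\eta$ with $K\alpha\le\nu_2$. When $c_{j,r,i}$ is maximal we have $\|\boldsymbol\theta\|_2\le\sqrt n$, and $\gamma\le1/(4\sqrt n)$ by (A.2). ∎

Write $Z_i=\max_rz_{y_i,r,i}$. The following gradient bound is used in both stages.

**Lemma A.4.** If all $Z_i\ge1/m$ and $\bar\ell\ge8m^q\lambda\sqrt n\|\widetilde{\mathbf W}\|_F/\nu_2$, then $\|\nabla\tilde L\|_1\ge\nu_1\bar\ell/\chi^{q+2}$.

*Proof.* Let $\mathbf h=\sum_ly_l\boldsymbol\zeta_l$. By Lemma A.1, $\|\mathbf h\|_\infty\le\chi^2\sigma_p$, $\|\mathbf h\|_2\le\sqrt{2n}\,\nu_2$ and $y_i\langle\boldsymbol\zeta_i,\mathbf h\rangle\ge\nu_2^2/2$. Also $\sum_{j,r}\|\mathbf c_{j,r}\|_1\ge m^{1-q}\bar\ell$. Pairing (5.2) with $-j\mathbf h$ and summing over $(j,r)$ gives
$$\chi^2\sigma_p\|\nabla\tilde L\|_1\ge\tfrac12\nu_2^2m^{1-q}\bar\ell-2\lambda\nu_2\sqrt{mn}\,\|\widetilde{\mathbf W}\|_F\ge\tfrac14\nu_2^2m^{1-q}\bar\ell .$$
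Now use $\nu_2^2=\nu_1\sigma_p$. ∎

**Proof of Lemma 5.2.** For $t\le T_1$, (A.4) gives $\|\mathbf W\|_\infty\le U$ and $|z_{j,r,i}|\le2KH$. Let $G_i=\sum_{j,r}jy_i\sigma(z_{j,r,i})$ be the noise part of the margin. Then $|f_i-G_i|\le2mU^q\le1$. In particular,
$$Z_i\le2/m\quad\Longrightarrow\quad f_i\le2\quad\Longrightarrow\quad\ell_i\ge0.1.\tag{A.5}$$
Put $\bar c=32K\lambda U/\sigma_p$, so that $c_*^{(t)}\le\bar c$ for $t\le T_1$. Condition 4.1(3) and $U\ge1/\nu_1$ give
$$nc_*^{(t)}\le\chi^{2-C_0}z_0^{q-1}(1+\eta t/\sigma_0),\qquad n\bar c\le32K\mathcal E.\tag{A.6}$$
For dense noise, (A.2) gives in the same way $n\bar c\le2\chi^{2-C_0}z_0^{q-1}$.

*Step 1: truncated margins barely decrease.* Define
$$\ell^\dagger=\chi^2Hn\bar c,\qquad G^\dagger=\log(1/\ell^\dagger),\qquad \bar G_i=\min\{G_i,G^\dagger\}.$$
By (A.1) and (A.6), $3\le G^\dagger\le\iota-2$. Taylor's theorem gives
$$G_i^{(t+1)}-G_i^{(t)}\ge\sum_{j,r}\sigma'(z^{(t)}_{j,r,i})\,\Delta^{(t)}_{j,r,i}-\eta^2\mathrm{poly}(n).\tag{A.7}$$
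If $G_i^{(t)}>G^\dagger+1$, then $\bar G_i$ does not change in this step.

Otherwise $\ell_i\ge\ell^\dagger/9$. An undriven triple then has $\sigma'(z)\le9/(\chi^2H)$, so its term in (A.7) is at least $-9K\eta\nu_1/(\chi^2H)$. The term of a driven triple is nonnegative for sparse noise and at least $-\sigma'(2KH)\gamma\eta\nu_1$ for dense noise. Since $T_1\eta\nu_1\le H$, the negative terms in (A.7) have total size at most $1/T_1$. Therefore
$$\bar G_i^{(t)}\ge\bar G_i^{(t')}-1\qquad\text{for }t'\le t\le T_1.\tag{A.8}$$
As $|G_i^{(0)}|\le1$, it follows that $f_i\ge-3$ up to time $T_1$.

*Step 2: $Z_i\ge1/m$ for all $i$ and all $T_1/2\le t\le T_1$.*

For sparse noise, we prove $Z_i^{(t)}\ge\min\{z_0+\eta t\nu_1/4,\ 1/m\}$ by induction. If $Z_i>2/m$, one step cannot violate the bound. Otherwise $\ell_i\ge0.1$, and either $Z_i\ge z_0(1+\eta t/\sigma_0)$ or $Z_i\ge1/m$. The two parts of (A.6) show, respectively, that the maximizing triple is driven. Lemma 5.1 completes the induction.

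For dense noise, let $t_i$ be the first time at which $Z_i\ge1.5/m$. Whenever $Z_i\le2/m$, every triple of example $i$ with $z\ge z_0/8$ is driven. So $\min\{Z_i,1.5/m\}$ loses at most $\gamma\eta\nu_1$ per step, as long as it is at least $z_0/8$. The total loss is at most $\gamma H\le z_0/4$. Hence $Z_i\ge3z_0/4$ up to time $T_1$, and $Z_i\ge1/m$ between $t_i$ and $T_1$.

Consider a step $t<\min\{T_1,\max_it_i\}$. Charge it to a triple $(j,r,l)$ whose coefficient $c_{j,r,l}$ is largest among all triples. Some example has $t<t_i$, so
$$nc_{j,r,l}\ge0.1\,\sigma'(3z_0/4).\tag{A.9}$$
The charged triple is thus driven, and its progress is at least $\eta\nu_1/(4\sqrt n)$. Maximality also gives $z_{j,r,l}\ge Z_l$. We count two kinds of charges.

- *Charges with $t<t_l$.* Before $t_l$, the potential $jy_l[z_{j,r,l}-z_0/4]_+$ loses at most $\gamma\eta\nu_1$ per step, because the triple is driven whenever the potential can change. It gains at least $\eta\nu_1/(4\sqrt n)$ at each charge. It starts above $-\iota z_0$ and stays below $2/m$, so its net gain is at most $1$. Each triple therefore receives at most $8\sqrt n/(\eta\nu_1)$ such charges.
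- *Charges with $t\ge t_l$.* Here $z_{j,r,l}\ge1/m$. By (A.9), $\ell_l\ge0.1\sigma'(3z_0/4)/\sigma'(2KH)\ge e^2\ell^\dagger$, so $G_l\le G^\dagger-1$. By (A.7), $\bar G_l$ gains at least $m^{1-q}\eta\nu_1/(4\sqrt n)$, apart from the losses counted in Step 1. These gains total at most $G^\dagger+2\le\iota$. Each example therefore receives at most $4\sqrt n\,\iota^q/(\eta\nu_1)$ such charges.

There are at most $n^{3/2}(16m+4\iota^q)/(\eta\nu_1)<T_1/2$ charges in total. Hence $\max_it_i\le T_1/2$.

*Step 3: the objective falls.* For $T_1/2\le t\le T_1$, we have $\|\widetilde{\mathbf W}\|_F^2\le4mnsU^2$. The penalty in $\tilde L$ is thus at most $2m\mathcal E$, and the lower bound on $\bar\ell$ required by Lemma A.4 is at most $16m^{q+1}\mathcal E$. Since $f_i\ge-3$, we have $\log(1+e^{-f_i})\le4\ell_i$, and so $\tilde L\le5$.

While $\tilde L\ge\iota^{q+2}\mathcal E$, it follows that $\bar\ell\ge\tilde L/8$ and that Lemma A.4 applies. By (A.3), each such step multiplies $\tilde L$ by at most $1-\eta\nu_1/(9\chi^{q+2})$. This cannot continue until $T_1$, because $5e^{-\chi^4/20}<\mathcal E$.

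So $\tilde L<\iota^{q+2}\mathcal E$ at some time up to $T_1$. By (A.3), its total increase afterwards is negligible. Finally, $\log(1+e^{-f_i})\le n\tilde L\le0.1$ implies $f_i\ge2$. ∎

**Proof of Lemma 5.3.** Let $\ell^\sharp=\lambda/(2q(3U)^{q-2})$. By (4.1) and (A.1),
$$\ell^\sharp\ge\chi^{3q+6}\,\lambda nU/\sigma_p.\tag{A.10}$$
Consider a time $t\ge T_1$ at which all $a_{j,r}\le3U$. Since $2\le f_i\le m(3U)^q+m\sigma(Z_i)$, every $Z_i\ge1/m$. Lemma 5.2 gives $\|\widetilde{\mathbf W}\|_F^2\le2\iota^{q+3}nsU^2$. We obtain a dichotomy.

- If $\bar\ell>\ell^\sharp$, then $\|\nabla\tilde L\|_1\ge\nu_1\ell^\sharp/\chi^{q+2}$, by Lemma A.4 and (A.10).
- If $\bar\ell\le\ell^\sharp$, then $\partial_{a_{j,r}}L\ge\lambda a_{j,r}/2$ for every nonnegative $a_{j,r}$, by (5.1).

Up to time $T_1$, all $a_{j,r}\le U$. Suppose that some $a_{j,r}$ is the first to exceed $3U$. During its last passage through $[2U,3U]$, it increases in at least $U/(2K\eta)$ steps. Each of these steps must fall in the first case. By (A.3) and (A.10), $\tilde L$ therefore drops, up to a negligible error, by at least
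$$\frac U{2K}\cdot\frac{\nu_1\ell^\sharp}{\chi^{q+2}}\ge\frac{\chi^{2q+4}}{2K}\,\mathcal E .$$
This contradicts $0\le\tilde L\le\iota^{q+3}\mathcal E$.

At a converged iterate, the first case is excluded by the choice of $C_1$. The second case then gives $a_{j,r}\le2\varepsilon/\lambda$. ∎

For Lemmas 5.4 and 5.6, note that $\kappa=1$ and $U=\tilde O(1/\nu_1)$. Define $T_e=\lfloor1/(2Km\eta\nu_1)\rfloor\le T_1$. By (A.4) and (A.5), all $\ell_i\ge0.1$ for $t\le T_e$.

**Proof of Lemma 5.4.** Fix $(j,r)$. By the induction in Step 2 above, each of the $n/100$ examples in Lemma A.1(e) has $z_{j,r,i}^{(t)}\ge z_0+\eta t\nu_1/4$ for $t\le T_e$.

Let $t_0=\lceil T_e/(10K)\rceil$. On $[t_0,T_e]$ we thus have $\alpha\|\mathbf c_{j,r}\|_1=\tilde\Omega(\alpha)$, whereas $\sigma'(a_{j,r})=\tilde O(\nu_1^{1-q})$. By (5.1) and the hypothesis, $a_{j,r}$ decreases by at least $\eta/2$ per step while it is nonnegative. Since $a_{j,r}^{(t_0)}\le\iota\sigma_0+K\eta t_0\le\eta T_e/5$, it becomes negative by time $T_e$.

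For $a_{j,r}\in[\varepsilon/\lambda,2\varepsilon/\lambda]$, (5.1) gives $\partial_{a_{j,r}}L\ge\lambda a_{j,r}-qa_{j,r}^{q-1}\ge\varepsilon/2$. The barrier principle finishes the proof. ∎

**Proof of Lemma 5.5.** Write $\varepsilon'$ for any quantity at most $\varepsilon\,\mathrm{poly}(n)$, with exponent independent of $C_1$. Let $\rho_{j,r,i}=c_{j,r,i}/\lambda\ge0$. By (5.1) and (5.2),
$$\mathbf u_{j,r}=\sum_ijy_i\rho_{j,r,i}\boldsymbol\zeta_i+\mathbf e_{j,r},\quad \|\mathbf e_{j,r}\|_1\le\varepsilon',\qquad -\alpha\|\boldsymbol\rho_{j,r}\|_1-\varepsilon'\le a_{j,r}\le\varepsilon'.\tag{A.11}$$
Since $f_i\ge2$, every $Z_i\ge1/m$.

*Upper bounds.* Let $X=\nu_2^2\max\rho_{j,r,i}$, attained at $(j,r,i)$, and suppose that $X\ge\iota$. By (A.11) and Lemma A.1, $0.8X\le jy_iz_{j,r,i}\le2X$. As $c_{j,r,i}>0$ forces $z_{j,r,i}>0$, we have $j=y_i$.

For every $r'$, (A.11) also gives $z_{-j,r',i}\le X/(5m)$ and $-a_{-j,r'}\le\alpha nX/\nu_2^2+\varepsilon'\le X/(5m)$. Hence $f_i\ge(X/2)^q$, and
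$$\lambda X/\nu_2^2=c_{j,r,i}\le q(2X)^{q-1}e^{-(X/2)^q}.$$
This is impossible for $X\ge\iota$. So every $\rho_{j,r,i}\le\iota/\nu_2^2$, and therefore
$$\|\mathbf u_{j,r}\|_2=\tilde O\Big(\frac{\sqrt n}{\nu_2}\Big),\qquad \nu_2\|\mathbf u_{j,r}\|_\infty\le\frac{2\chi^3}{\sqrt s},\qquad |a_{j,r}|\le\frac{\iota\alpha n}{\nu_2^2}+\varepsilon',\qquad \bar\ell=\tilde O\Big(\frac{\lambda n}{\nu_2^2}\Big).\tag{A.12}$$
The last bound uses $Z_i\ge1/m$.

*Lower bounds.* For each $j$, some neuron $r_j$ has $z_{j,r_j,i}\ge1/m$ for at least $n/(3m)$ examples of class $j$. For these examples, $\langle\mathbf u_{j,r_j},\boldsymbol\zeta_i\rangle\ge1/(2m)$. Summing these inner products, and then their squares, the Gram matrix bounds give
$$\|\boldsymbol\rho_{j,r_j}\|_1=\tilde\Omega(n/\nu_2^2),\qquad \|\mathbf u_{j,r_j}\|_2^2=\tilde\Omega(n/\nu_2^2).\tag{A.13}$$

*Objective value.* By (A.13), $L(\mathbf W)=\tilde\Omega(\lambda n/\nu_2^2)$. The network with $a_{1,1}=a_{-1,1}=\iota$ and all other weights zero has margins $\iota^q(1-\alpha^q)$. Hence $\inf L\le2\lambda\iota^2$.

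*Test loss.* Given the test support, $\langle\mathbf u_{j,r},\boldsymbol\zeta\rangle$ is a centered Gaussian. Its standard deviation is at most $\min\{\nu_2\|\mathbf u_{j,r}\|_\infty,\ \sigma_p\|\mathbf u_{j,r}\|_2\}$. By (A.12) and (A.1), $\mathbb EF_y=o(1)$. Now use $\log(1+e^{-f})\ge\log2-f/2\ge\log2-F_y/2$.

*Test error.* Let $\alpha>0$ and $a=a_{j,r_j}$. By (5.1), (A.12) and (A.13),
$$\tilde\Omega(\alpha n/\nu_2^2)\le\alpha\|\boldsymbol\rho_{j,r_j}\|_1\le|a|+\tilde O(n/\nu_2^2)\,|a|^{q-1}+\varepsilon'.$$
Thus $|a|\ge b_0$ for some $b_0=\tilde\Theta(b)$. Since $a\le\varepsilon'$, in fact $a\le-b_0$. On every test point, the feature patch therefore gives $F_{-y}\ge b_0^q$.

Condition 4.1(1) implies $\alpha\cdot\alpha n/\nu_2^2\ll b$. So $\alpha|a_{y,r}|\le b_0/(2m)$ by (A.12). If $\langle\mathbf u_{y,r},\boldsymbol\zeta\rangle\le b_0/(2m)$ for all $r$, then $F_y\le\varepsilon'+m(b_0/m)^q<b_0^q$, and the point is misclassified. Each of these inner products has conditional variance $\tilde O(n/s)$. A union bound gives the stated error.

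In the disjoint regime, the test support meets a training support with probability at most $ns^2/(d-1)=O(n^{-3})$. Otherwise the standard deviations are at most $\varepsilon'$, by (A.11). This proves the last claim. ∎

**Proof of Lemma 5.6.** Put $\ell^*=\lambda n/\nu_2^2$. The quantities $\mathcal E$, $n\bar c$ and $\ell^\dagger$ are all $\tilde\Theta(\ell^*)$. Since $\ell_i\le\log(1+e^{-f_i})$, Lemma 5.2 gives
$$\bar\ell=\tilde O(\ell^*)\qquad\text{for }t\ge T_1.\tag{A.14}$$

*Step 1: individual coordinates.* For $k\in\mathcal B_i$, let $x_k=\mathrm{sgn}(\boldsymbol\zeta_i[k])\,\mathbf u_{j,r}[k]$. Disjointness gives
$$\partial_{x_k}L=\lambda x_k-jy_ic_{j,r,i}|\boldsymbol\zeta_i[k]|.\tag{A.15}$$
By the barrier principle, $jy_ix_k\ge-2\iota\sigma_0$ at all times. Outside the training supports the derivative is $\lambda\mathbf u_{j,r}[k]$, so $|\mathbf u_{j,r}[k]|\le2\iota\sigma_0$ there.

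*Step 2: a cap on memorization.* Let $N_i=\sum_r\sigma(z_{y_i,r,i})$ and $N^\circ=\log(\iota^{3q}/\ell^*)\in[1,\iota-1]$. We prove by induction that
$$-\iota^{-2}\le a_{j,r}\le\iota,\qquad N_i\le N^\circ+1.\tag{A.16}$$
Assume this up to time $t$. At those times $z_{y_i,r,i}\le\iota$, and Step 1 gives $z_{-y_i,r,i}\le2\iota\sigma_0\nu_1+\alpha\iota\le1/m$. Thus $F_{-y_i}(\mathbf W,\mathbf x_i)\le1$.

If $a_{j,r}\in[\iota/2,\iota]$, then $\bar\ell_j\le e^{1-(\iota/2)^q}$, so $\partial_{a_{j,r}}L\ge\delta$. This preserves the upper bound on $a_{j,r}$. Until time $T_1$, we have $|a_{j,r}|\le U\le\iota^{-2}/2$. Afterwards, (A.14) gives $\alpha\|\mathbf c_{j,r}\|_1=\tilde O(\lambda\alpha n/\nu_2^2)\le\lambda\iota^{-2}/4$. So $\partial_{a_{j,r}}L\le-\delta$ whenever $a_{j,r}\le-\iota^{-2}/2$. This preserves the lower bound.

For $N_i$, we may assume $N_i^{(t)}\ge N^\circ$, since one step changes $N_i$ negligibly. Let $[t',t]$ be the longest interval ending at $t$ on which $N_i\ge N^\circ$. Then $N_i^{(t')}\le N^\circ+1/2$. On this interval $\ell_i\le e^{1-N^\circ}$, so $c_{y_i,r,i}\le\lambda\iota^{-2q}/\nu_2^2$. For the neuron $(y_i,r)$, (A.15) and the barrier principle give
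$$x_k^{(t+1)}\le\max\big\{x_k^{(t')},\ \iota^{-2q}|\boldsymbol\zeta_i[k]|/\nu_2^2+\sigma_0\big\}+K\eta\le x_k^{(t')}+\iota^{-2q}|\boldsymbol\zeta_i[k]|/\nu_2^2+3\iota\sigma_0 .$$
The second inequality uses Step 1. Multiplying by $|\boldsymbol\zeta_i[k]|$ and summing over $k$,
$$z^{(t+1)}_{y_i,r,i}-z^{(t')}_{y_i,r,i}\le1.1\iota^{-2q}+3\iota\sigma_0\nu_1+2\alpha\iota\le2\iota^{-2q}.$$
Hence $N_i^{(t+1)}\le N_i^{(t')}+2m\sigma'(2\iota)\iota^{-2q}\le N^\circ+1$. This proves (A.16).

*Step 3: examples of the other class.* We claim that
$$\sum_{i:y_i=-j}c_{j,r,i}^{(t)}=\tilde O(\ell^*)\qquad\text{for }t\ge T_e.\tag{A.17}$$
For $t\ge T_1$, this follows from (A.14). So let $T_e\le t\le T_1$ and $y_i=-j$.

The triple $(j,r,i)$ cannot be driven at all times in $[0,T_e]$. If it were, Lemma 5.1 would give $z_{j,r,i}^{(T_e)}<0$, and so $c_{j,r,i}^{(T_e)}=0$. Let $t'\le t$ be the last time at which it is undriven. By Lemma 5.1, $z^{(t)}_{j,r,i}\le z^{(t')}_{j,r,i}+K\eta\nu_1$. By (A.8) and $f_i\ge-3$, we have $\ell_i^{(t)}=O(\ell_i^{(t')}+\ell^\dagger)$. Since $z_{j,r,i}\le1/m$, it follows that $nc_{j,r,i}^{(t)}=O(n\bar c+\ell^\dagger)=\tilde O(\ell^*)$. This proves (A.17).

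*Step 4: growth of the feature.* Fix $j$ and let $\Lambda=\max_ra_{j,r}$. We prove $\Lambda^{(t)}\ge\min\{\sigma_0+\eta t/2,1/m\}$ by induction. We may assume $\Lambda\le2/m$. Let $r$ attain the maximum. The induction hypothesis, (A.4) and (A.16) imply $z_{j,r,i}\le\iota\nu_1\Lambda$ for all $i$. Thus
$$\alpha\sigma'(z_{j,r,i})\le\iota^{q-1}\Psi\,\sigma'(\Lambda).\tag{A.18}$$
We now show that
$$\lambda\Lambda+\alpha\|\mathbf c_{j,r}\|_1\le\tilde O(\Psi)\,\bar\ell_j\sigma'(\Lambda).\tag{A.19}$$
For $t\le T_e$, we have $\bar\ell_j\ge1/30$, and Condition 4.1(3) gives $\lambda\le\Psi\sigma_0^{q-2}\le\Psi\Lambda^{q-2}$. Together with (A.18), this proves (A.19).

For $t>T_e$, we have $\Lambda=\tilde\Omega(1/\nu_1)$. Examples of class $j$ have $f_i\le N^\circ+2$, so $\bar\ell_j=\tilde\Omega(\ell^*)$. Consequently,
$$\frac{\lambda\Lambda}{\bar\ell_j\sigma'(\Lambda)}=\tilde O\Big(\frac{\nu_2^2\nu_1^{q-2}}n\Big),\qquad \frac{\alpha\ell^*}{\bar\ell_j\sigma'(\Lambda)}=\tilde O\big(\alpha\nu_1^{q-1}\big).$$
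Both ratios are $\tilde O(\Psi)$. Using (A.18) for class $j$ and (A.17) for class $-j$ proves (A.19).

Since $\Psi\ll1$, (5.1) gives $\partial_{a_{j,r}}L\le-\bar\ell_j\sigma'(\Lambda)/2\le-\delta$. So $a_{j,r}$ increases by at least $\eta/2$, which completes the induction. ∎

### A.3 Proof for Gradient Descent

**Proof of Lemma 5.7.** Let $\mu=1-\eta\lambda$. Define $\rho^{(0)}_{j,r,i}=0$ and $\rho^{(t+1)}_{j,r,i}=\mu\rho^{(t)}_{j,r,i}+\eta c^{(t)}_{j,r,i}$. Put $A_{j,r}=a_{j,r}+\alpha\|\boldsymbol\rho_{j,r}\|_1$. By (5.1) and (5.2),
$$\mathbf u^{(t)}_{j,r}=\mu^t\mathbf u^{(0)}_{j,r}+\sum_ijy_i\rho^{(t)}_{j,r,i}\boldsymbol\zeta_i,\qquad A^{(t+1)}_{j,r}=\mu A^{(t)}_{j,r}+\eta\big[\bar\ell_j\sigma'(a_{j,r})+\bar\ell_{-j}\sigma'(-a_{j,r})\big].\tag{A.20}$$
Let $A_j=\max_rA_{j,r}$ and $S_j^{(t)}=\mu^t\iota z_0+\alpha A_j^{(t)}$. Then $A_j^{(t)}\ge\mu^t\sigma_0$, $A_{j,r}^{(t)}\ge-\mu^t\iota\sigma_0$, $S_j^{(t+1)}\ge\mu S_j^{(t)}$ and $S_j\le2\iota\nu_2A_j$. We prove by induction that
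$$\nu_2^2\rho_{j,r,i}\le4S_j,\qquad A_j\le\iota.\tag{A.21}$$

*Consequences of (A.21).* We have $\alpha\|\boldsymbol\rho_{j,r}\|_1\le8\iota(\alpha n/\nu_2)A_j\le\iota^{-4}A_j$. Hence
$$\max_ra_{j,r}\ge A_j/2,\qquad -\iota^{-2}\le-\mu^t\iota\sigma_0-\iota^{-4}A_j\le a_{j,r}\le A_j,\qquad \alpha|a_{j,r}|\le S_j .$$
Lemma A.1 then gives $|z_{j,r,i}|\le7S_j\le\iota^{-2}$ and $\nu_2\|\mathbf u_{j,r}\|_\infty\le S_j(1+4\chi^2/\sqrt s)\le2S_j$. These imply the three bounds claimed in the lemma. Moreover, margins within a class differ by at most $1$, so $\ell_i\le9\bar\ell_{y_i}$.

*Induction step for $y_i=-j$.* If $z_{j,r,i}\le0$, then $\rho_{j,r,i}$ is multiplied by $\mu$ and the bound persists. If $z_{j,r,i}>0$, then (A.20) gives $0.9\nu_2^2\rho_{j,r,i}\le2S_j+4S_j/(10m)$, so $\nu_2^2\rho_{j,r,i}\le3S_j$. The next value is at most $3\mu S_j+\eta\nu_2^2\sigma'(7S_j)\le4\mu S_j$.

*Induction step for $y_i=j$.* Put $x_\tau=\mu^{-\tau}A_j^{(\tau)}\ge\sigma_0$. For $\tau\le t$, (A.20) gives
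$$x_{\tau+1}-x_\tau\ge\mu^{-\tau-1}\eta\,\bar\ell_j\,\sigma'(A_j^{(\tau)}/2).$$
It also gives $x_{\tau+1}\le2x_\tau$, because $|a_{j,r}|\le\min\{2\iota A_j,\iota\}$ and $\eta$ is small. We have $c_{j,r,i}\le9\bar\ell_j\sigma'(7S_j)/n$ and $S_j/A_j=\iota z_0/x_\tau+\alpha$. Therefore
$$\frac{\nu_2^2\rho_{j,r,i}^{(t+1)}}{\mu^{t+1}}\le O\Big(\frac{\nu_2^2}n\Big)\sum_{\tau\le t}\Big(\frac{\iota z_0}{x_\tau}+\alpha\Big)^{q-1}(x_{\tau+1}-x_\tau)\le O\Big(\frac{\nu_2^2}n\Big)\big[(\iota z_0)^{q-1}\sigma_0^{2-q}+\alpha^{q-1}x_{t+1}\big].$$
The last step compares the sum with $\int_{\sigma_0}^\infty x^{1-q}dx$. Since $\nu_2^q\ll n$ and $\alpha\le\nu_2$, the right side is at most $\iota z_0+\alpha x_{t+1}=\mu^{-t-1}S_j^{(t+1)}$.

*Induction step for $A_j$.* If $A_{j,r}\ge\iota/2$, then $a_{j,r}\ge\iota/3$ and $\bar\ell_j\le e^{1-(\iota/3)^q}$. So $A_{j,r}$ does not increase. If $A_{j,r}<\iota/2$, one step cannot bring it above $\iota$. This proves (A.21).

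*Growth.* If $\sigma_0\le A_j\le4/m$, examples of class $j$ have $f_i\le2$, so $\bar\ell_j\ge1/30$. Condition 4.1(3) and $n\ge\nu_2^q$ give $\lambda\ll\sigma_0^{q-2}$. By (A.20), $A_j$ then increases by $\Omega(\eta A_j^{q-1})$ per step. Summing the doubling times, it reaches $3/m$ within $O(\sigma_0^{2-q}/\eta)$ steps. It never falls below $3/m$ again, since $A_j^{(t+1)}\ge\mu A_j^{(t)}$. ∎

### A.4 Completing the Proofs

**Proof of Theorem 4.2.** The initial objective is at most $\mathrm{poly}(n)$, with exponent depending only on $q$ and $D$. For Adam, summing (A.3) shows that at most $(L(\mathbf W^{(0)})+1)/(\eta\varepsilon)\le T/n^2$ iterates have $\|\nabla L\|_1>\varepsilon$.

For GD, Lemma 5.7 keeps the iterates polynomially bounded. Each step therefore lowers $L$ by at least $\frac\eta2\|\nabla L\|_F^2\ge\eta\|\nabla L\|_1^2/(4md)$. The same count follows from $C_2\ge3C_1$.

Since $\eta T_1\le1$, late iterates have $t\ge T_1$. Part 1 now follows from Lemmas 5.2, 5.3 and 5.5.

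For part 2, Lemma 5.7 gives $F_y\ge m^{-q}$ on every input, at every late iterate. On training points, $F_{-y}\le2m\iota^{-2q}<m^{-q}$. On a test point with $\max_r\langle\mathbf u_{-y,r},\boldsymbol\zeta\rangle\le\iota^{-2}$,
$$F_{-y}\le m\iota^{-2q}+m(\iota^{-2}+\alpha\iota)^q<m^{-q}.\tag{A.22}$$
Given the test support, each of these inner products is a centered Gaussian with standard deviation at most $2\iota(\sigma_0\nu_2+\alpha)$. A union bound finishes the proof. ∎

**Proof of Corollary 4.3.** Up to polylogarithmic factors, $\sigma_p$, $\alpha$ and $1/\nu_1$ all equal $s^{-1/2}$.

In case (a), $R$ equals $s^{-1/2}$ and $\sigma_0^{q-2}\sigma_p/n$ equals $d^{-(q-1)/4}$, up to such factors. In case (b), $R\le2s^{-1/3}$, and $sR^2\le d^{1/3}\mathrm{polylog}(n)$. For dense noise in case (b), also $\sigma_0\nu_1\ge d^{1/6}/n$. Since $q\ge3$, Condition 4.1 and (4.1) hold in both cases when $C$ is large.

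Finally, $sb^2/n\ge n/\mathrm{polylog}(n)$ and $(\sigma_0\nu_2+\alpha)^{-2}\ge n^2$. Apply Theorem 4.2. ∎

**Proof of Theorem 4.4.** Suppose that $\Psi\ll1$. At late iterates, Lemma 5.6 gives $F_y\ge m^{-q}$. With probability $1-O(n^{-3})$, the test support avoids all training supports. In that case each $\langle\mathbf u_{-y,r},\boldsymbol\zeta\rangle$ is a centered Gaussian with standard deviation at most $2\iota z_0$. All of them are then at most $\iota^{-2}$, except with probability $me^{-\iota}$, and (A.22) applies. This proves part 1.

Suppose that $\Psi\gg1$. If $\alpha\nu_1^{q-1}\ge\Psi/2$, apply Lemma 5.4. Otherwise $\nu_1^{q-1}\sigma_p/n\ge\Psi/2$. Since $R\le2/\nu_1$ and $\kappa=1$, inequality (4.1) then holds up to a factor $2^q$. This is enough for (A.10), so the conclusion of Lemma 5.3 holds. In both cases, Lemmas 5.2 and 5.5 prove part 2. ∎
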